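# AN ELEMENTARY PROOF OF THE MANGASARIAN–ROSEN INEQUALITIES FOR STOCHASTIC NONLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

MANGASARIAN and ROSEN bounded the value of a two-stage stochastic nonlinear program by a chain of three inequalities. The only difficult one says that, for convex costs and concave constraint functions, replacing the random right-hand side by its mean cannot raise the expected optimal cost. This paper gives a short proof of the chain from the definitions, assuming, as the statement itself requires, that the mean is finite and that the quantities compared exist. The proof combines two independent observations so that one component cancels, and repeats this step finitely many times. It uses no form of Jensen's inequality, no separating hyperplane, no continuity, and no measurable choice of solutions. A numerical example shows where the original argument and two familiar shortcuts break down.

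---

THE SUBJECT of this paper† is the two-stage problem

$$\begin{aligned}&\text{Minimize}_x\ E\min_y[\varphi(x)+\psi(y)],\\ &\text{subject to } g(x)+h(y)\geqq b.\end{aligned}\tag{1}$$

Here $b$ is a random $m$-vector with finite mean $Eb$, the functions $\varphi$ and $\psi$ are real-valued, and $g$ and $h$ have $m$ real components. The decisions $x$ and $y$ range over fixed sets $K$ and $Y$, which may be the whole spaces. Put

$$\gamma(b,x)=\min_y\{\varphi(x)+\psi(y)\mid g(x)+h(y)\geqq b\},\qquad \alpha(b)=\min_x\gamma(b,x).$$

A minimum that is not attained is read as an infimum, and a minimum over the empty set as $+\infty$. The expectations of $\gamma(b,x)$ and $\alpha(b)$ are assumed to exist, infinite values being allowed.

> † Inequalities between vectors hold componentwise, and $u_j$ denotes the $j$th component of the vector $u$.

The main theorem of MANGASARIAN and ROSEN (reference 10, Theorem 3) extends the linear results of MADANSKY.[8] Later bounds are surveyed by MAGGIONI and SPINELLI.[9] The substance of the theorem is that, for a convex problem,

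$$E\alpha(b)\geqq\alpha(Eb).\tag{2}$$

The original argument has three steps: $\alpha$ is convex, $\alpha$ is continuous, and Jensen's inequality holds for continuous convex functions. The second step is not valid in general. As HOGAN[6] has noted, the optimal value of a convex program can be discontinuous on the set where it is finite.

The simplest complete earlier proof known to us keeps the first step and then applies Jensen's inequality for convex functions that need not be continuous, as given by FERGUSON.[5] The difficulty is thereby moved into that inequality. Its proof is an induction on dimension that uses the supporting hyperplane theorem for convex sets that need not be closed. That theorem is in turn usually derived from a compactness argument and the fact that a convex set and its closure have the same interior.

The proof below keeps a finite induction but replaces all of this geometry by one observation: *the vector $p_jq-q_jp$ has $j$th component zero, and it has mean zero if $p$ and $q$ are independent with proportional means.* Neither convexity nor continuity of $\alpha$ has to be established.

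The ingredients have a long history. The statement of our lemma is a known fact about means and convex sets, contained in a theorem of RICHTER.[11] BAYER and TEICHMANN[2] give a short proof of that theorem by supporting hyperplanes. Pairing positive with negative coefficients is Fourier–Motzkin elimination. Our step is closest to the form that DINES[3,4] used for positive solutions of linear equations and for positive functions orthogonal to given continuous functions. In one dimension it resembles the splitting of a centered distribution into two-point distributions in the Skorokhod embedding.[7] Elimination has also been applied to convex duality by BASU, MARTIN, and RYAN,[1] and to the minimax theorem by VOORNEVELD.[12] Our contribution is to carry out the elimination on an arbitrary integrable random vector and to obtain (2) directly from it. None of the results just cited is used in the proof.

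The next section contains the lemma, the third section the theorem, and the last section the example.

## A BASIC LEMMA

LEMMA. *Let $S$ be a set of real $d$-vectors that is closed under addition and under multiplication by positive scalars. If some integrable random vector with mean zero takes all its values in $S$, then $S$ contains the zero vector.*

*Proof.* Among all such random vectors, on any probability space, choose $u$ with the greatest number of components that vanish almost surely. If all of them vanish, zero is a value of $u$ and we are done.

Suppose instead that $u_j$ does not vanish almost surely. Since $Eu_j=0$, the probability $\pi$ of the event $u_j>0$ satisfies $0<\pi<1$. Let $p$ and $q$ be independent observations of $u$, conditioned on $u_j>0$ and on $u_j\leqq0$ respectively,‡ and put

$$w=p_jq-q_jp.\tag{3}$$

All values of $w$ lie in $S$, because $p_j>0$ and $-q_j\geqq0$. From $\pi Ep+(1-\pi)Eq=Eu=0$ we get $Eq=-\kappa Ep$, where $\kappa=\pi/(1-\pi)$. By independence $w$ is integrable, and

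$$Ew=(Ep_j)Eq-(Eq_j)Ep=-\kappa(Ep_j)Ep+\kappa(Ep_j)Ep=0.$$

By (3), every component that vanishes almost surely in $u$ does so in $w$, and in addition $w_j=0$. This contradicts the choice of $u$. ∎

> ‡ That is, take the product of the two events, each with its conditional probability, and let $p$ and $q$ be the values of $u$ at the two coordinates. The set $S$ need not be measurable.

## PROOF OF THE INEQUALITIES

We can now prove Theorem 3 of reference 10. Its continuity assumptions are not needed and are omitted.

THEOREM. *Let $b$ have a finite mean, let the expectations below exist, and let $\bar x(Eb)$ minimize $\gamma(Eb,x)$. Then*

$$E\gamma[b,\bar x(Eb)]\geqq\min_xE\gamma(b,x)\geqq E\min_x\gamma(b,x)\geqq\min_x\gamma(Eb,x),\tag{4}$$

*where the last inequality, and only the last, assumes that $K$ and $Y$ are convex sets, that $\varphi$ and $\psi$ are convex, and that each component of $g$ and $h$ is concave.*

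*Proof.* The first inequality holds because $\bar x(Eb)$ is one of the competing values of $x$. For the second, take expectations in $\gamma(b,x)\geqq\alpha(b)$ and minimize over $x$.

The third inequality is (2). We may suppose that $E\alpha(b)<+\infty$ and, after discarding an event of probability zero, that $\alpha(b)<+\infty$ always. Fix a real number $\tau>E\alpha(b)$. It suffices to show that $\alpha(Eb)\leqq\tau$.

Choose a real random variable $\sigma>\alpha(b)$ with $E\sigma=\tau$. (For large $k$ the mean of $\max\{\alpha(b),-k\}$ is finite and less than $\tau$; add a positive constant.) For $z=(x,y)$ in $K\times Y$, write

$$f(z)=\begin{bmatrix}g(x)+h(y)-Eb\\ \tau-\varphi(x)-\psi(y)\end{bmatrix},\qquad u=\begin{bmatrix}b-Eb\\ \tau-\sigma\end{bmatrix}.$$

Let $S$ consist of the vectors $s$ such that $s\leqq\lambda f(z)$ for some $\lambda>0$ and some $z$. This set is closed under multiplication by positive scalars. It is also closed under addition, since for $\lambda,\mu>0$,

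$$\lambda f(z)+\mu f(\tilde z)\leqq(\lambda+\mu)\,f\!\left(\frac{\lambda z+\mu\tilde z}{\lambda+\mu}\right).\qquad\text{(by concavity of } f)$$

For each outcome, $\sigma>\alpha(b)$ means that some $z$ satisfies $g(x)+h(y)\geqq b$ at a cost less than $\sigma$. For this $z$ we have $u\leqq f(z)$. Thus every value of $u$ lies in $S$.

Since $Eu=0$, the Lemma shows that $S$ contains zero. Hence $f(z)\geqq0$ for some $z$, that is,

$$g(x)+h(y)\geqq Eb\qquad\text{and}\qquad\varphi(x)+\psi(y)\leqq\tau.$$

Therefore $\alpha(Eb)\leqq\tau$. ∎

Note that the decisions $z$ serve only to verify, one outcome at a time, that $u$ lies in $S$. They are never integrated, so their dependence on $b$ need be neither measurable nor integrable.

## NUMERICAL EXAMPLE

This section is not part of the proof. It shows that the cases missed by some shorter-looking arguments occur under the original hypotheses. We modify the example of reference 10 as follows, all variables being unrestricted in sign:

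$$\begin{aligned}&\text{Minimize}_x\ E\min_y[x^2+2y_1^2+(y_2-1)^2],\\ &\text{subject to}\quad x+y_1\geqq b_1,\qquad y_3-\sqrt{y_2^2+y_3^2}\geqq b_2.\end{aligned}$$

The cost is convex, the constraint functions are concave, and all are continuous everywhere.

For $b_1\geqq0$, the least value of $x^2+2y_1^2$ under the first constraint is $\tfrac23b_1^2$, attained at $x=\tfrac23b_1$, $y_1=\tfrac13b_1$. If $b_2=0$, the second constraint forces $y_2=0$. If $b_2<0$, it permits $y_2=1$ exactly when

$$y_3\geqq(1-b_2^2)/(2|b_2|).\tag{5}$$

Hence, for $b_1\geqq0$,

$$\alpha(b)=\begin{cases}\tfrac23b_1^2&\text{for } b_2<0,\\[2pt] \tfrac23b_1^2+1&\text{for } b_2=0,\end{cases}\tag{6}$$

and the minimum is attained in both cases. The function $\alpha$ is discontinuous, contrary to Lemma 2 and Corollary 1 of reference 10.

First let $b_1$ be uniform between 70 and 80, and let $b_2=0$. The convex function $E\gamma(b,x)$ equals $x^2+2(75-x)^2+\tfrac{53}{3}$ for $x\leqq70$, so it is least at $x=50=\bar x(Eb)$. Together with (6), this gives the four members of (4):

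$$3767\tfrac23=3767\tfrac23>3756\tfrac59>3751.$$

One common shortcut to (2) takes expectations in an affine lower bound for $\alpha$ that is exact at $Eb$, such as a Lagrange multiplier would supply. Here there is no such bound. Letting $b_2$ increase to zero in (6) shows that every affine lower bound is at most 3750 at $Eb=(75,0)$, whereas $\alpha(Eb)=3751$.

Next let $b_2$ be uniform on $-1<b_2<0$. A second shortcut chooses an optimal decision for each $b$ and uses its mean as a decision for $Eb$. Here every optimal decision has $y_2=1$, so (5) gives $Ey_3=+\infty$ for any measurable choice, and there is no mean decision. If the constraint $y_2\geqq1$ is added, the same holds for every measurable choice of feasible decisions.

The proof of the preceding section applies without change in each of these cases.
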